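# Segmenting Independent Subspaces from Samples in General Position under Linearly Many Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set consists of noiseless samples from unknown independent subspaces, together with $m$ arbitrary outliers. How large can $m$ be if the samples are to be segmented efficiently? For subspaces of dimension $r$ with $N$ samples each, the known guarantee for Low-Rank Representation (LRR) reaches order $N/r$. We show that order $N$ is possible.

Fix an integer $t\ge1$. Assume that the $j$-th subspace has dimension $r_j$ and contains $n_j\ge c^t r_j^{1+1/t}$ samples in general position, where $c$ is a large absolute constant. If $m\le c^{-t}\min_j n_j$, a randomized polynomial-time algorithm missegments at most $m$ samples with high probability. It missegments none if the samples are drawn from arbitrary densities on their subspaces, independently of each other and of the outliers. The tolerance does not depend on angles, conditioning or outlier magnitudes. A second algorithm needs only $4r_j$ samples per subspace, given a bound on volume ratios of the samples. Neither algorithm identifies all outliers in general.

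## 1 Introduction

We observe a $d\times n$ matrix

$$X=X_0+C_0,\tag{1}$$

where the nonzero columns of $X_0$ are samples from $k$ independent subspaces, and $C_0$ fills the remaining $m$ columns with outliers. The subspaces, their number, their dimensions and the positions of the outliers are unknown. Can the samples be segmented in polynomial time when $m$ is proportional to the number of samples and the outliers are unrestricted?

Without outliers, the projector onto the row space of $X$ is block-diagonal and reveals the segmentation (Costeira and Kanade, 1998). Liu, Xu and Yan (2012) proved that LRR recovers this projector in the presence of outliers, and identifies the outliers too. Their theorem permits an outlier fraction of order $\beta^2/(\mu r_0)$. Here $r_0$ is the rank of $X_0$, $\mu\ge1$ is its incoherence, and $\beta\le 1$ measures the conditioning of $X$. It also requires the row space of $X_0$ to lie in that of $X$. A single nonzero outlier in the span of the samples violates this.

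Later guarantees that we know of keep a dependence on the rank, restrict the outliers, or restrict the distribution of the samples.

- For one subspace and adversarial outliers, the tolerated fraction in Xu et al. (2010) and Maunu and Lerman (2019) is of order $1/r$, up to logarithms.
- Larger fractions are possible for random outliers (Soltanolkotabi and Candès, 2012) or outliers in general position (Hardt and Moitra, 2013; Zhang, 2016).
- List-decoding methods allow arbitrary outliers, but need moment or anti-concentration properties of the samples (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021). Exact recovery of $k$ equally weighted Gaussian components costs $d^{\mathrm{poly}(k)}$ (Ivkov and Kothari, 2022). The fully polynomial clustering method of Diakonikolas et al. (2023) is approximate and uses at least $d^2$ Gaussian-like samples.

We show that, for independent subspaces, general position and slightly more than linearly many samples suffice for a constant ratio of arbitrary outliers. The result is not a strict extension of the LRR theorem, which needs no general position and also detects the outliers. Giving up detection appears to be necessary: there is evidence that detection is intractable on instances that we segment exactly (Remark 1).

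## 2 Preliminaries

### 2.1 Summary of Notations

The columns of $X$ are $x_1,\dots,x_n$. The set $A_j$ indexes the $n_j$ samples of the subspace $\mathcal S_j$, whose dimension is $r_j\ge1$. For an index set $E$, $X_E$ is the corresponding submatrix, $\operatorname{rank}(E)$ is its rank, and $\operatorname{vol}(E)=\det(X_E^TX_E)^{1/2}$.

For a matrix $W$ we write $W(E,E')=\sum_{i\in E,\,y\in E'}W_{iy}$. The symbols $\preceq$, $\circ$ and $\|\cdot\|$ denote the semidefinite order, the entrywise product and the spectral norm. Scalar functions, such as $z_+=\max(z,0)$, act on symmetric matrices through their eigenvalues.

### 2.2 Independent Subspaces

The subspaces are *independent* if $\dim\sum_j\mathcal S_j=\sum_jr_j$. We assume this throughout. The angles between them may be arbitrarily small.

### 2.3 Relation Between Row Space and Outliers

The following inequality controls the effect of outliers in both algorithms.

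**Lemma 1** *Let $\Pi_1,\dots,\Pi_k$ be the orthogonal projectors onto independent subspaces. Let $N_0,\dots,N_k\succeq0$ sum to $I$, with $\operatorname{range}N_j\subseteq\operatorname{range}\Pi_j$ for $j\ge1$. Then the numbers*
$$\delta_j=\operatorname{tr}\big(\Pi_j(I-N_j)\big)=\operatorname{tr}\Pi_j-\operatorname{tr}N_j$$
*are nonnegative, and $\sum_j\delta_j\le\operatorname{tr}N_0$.*

**Proof** Nonnegativity follows from $N_j\preceq I$. Let $\Pi$ project onto the sum of the subspaces. Independence gives $\operatorname{tr}\Pi=\sum_j\operatorname{tr}\Pi_j$. Hence $\sum_j\delta_j=\operatorname{tr}(\Pi(I-\sum_{j\ge1}N_j))=\operatorname{tr}(\Pi N_0)\le\operatorname{tr}N_0$. ∎

For example, the projector $P$ onto the row space of $X$ is the Gram matrix of the whitened columns $z_i$. Take $N_j=\sum_{i\in A_j}z_iz_i^T$. Then

$$\sum_{i\in A_j,\,y\notin A_j}P_{iy}^2=\operatorname{tr}\big(N_j(I-N_j)\big)\le\delta_j,\qquad \sum_j\delta_j\le m.\tag{2}$$

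This holds for every rescaling of the columns. The difficulty is to create enough affinity *within* each subspace.

## 3 Settings and Results

### 3.1 Problem Settings

An algorithm outputs disjoint groups of columns. We match groups to subspaces one-to-one in the best possible way, leaving some unmatched if necessary. A sample is *missegmented* if it is not in the group matched to its subspace. Groups may contain outliers.

#### 3.1.1 General Position

**Definition 1** The samples are in *general position* if, for each $j$, any $r_j$ samples of $A_j$ are linearly independent.

This condition is purely qualitative. The samples may be arbitrarily close to smaller subspaces, or form tight clumps at many scales.

#### 3.1.2 A Condition for Exactness

An adversary who has seen the samples can aim outliers at individual ones. We exclude this only when claiming zero errors.

**Definition 2** The samples are *free* if, whenever $i\in A_j$, $i\notin E$ and $x_i\in\operatorname{span}(X_E)$, we have $\mathcal S_j\subseteq\operatorname{span}(X_E)$.

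**Lemma 2** *(a) Samples in general position are free if $\operatorname{span}(C_0)\cap\operatorname{span}(X_0)=\{0\}$.*

*(b) Fix arbitrary outliers, and draw the samples independently, each from some density on its subspace. Then the samples are almost surely free and in general position.*

Case (a) is the sufficient condition used by Liu et al. (2012). In case (b) the outliers may repeat, form subspaces of their own, or lie in the span of the samples.

#### 3.1.3 The Volume Parameter

The next quantity is used only in Theorem 2.

**Definition 3** Samples in general position have *volume parameter* $\tau\ge1$ if, for each $j$,
$$\operatorname{avg}_E\operatorname{vol}(E)^{1/2}\cdot\operatorname{avg}_E\operatorname{vol}(E)^{-1/2}\le e^{\tau r_j},$$
where $E$ ranges over the $r_j$-subsets of $A_j$.

It is unchanged by an invertible linear map of any one subspace.

**Lemma 3** *Suppose that the samples are independent. Suppose that, in some linear coordinates on each $\mathcal S_j$, every sample $x$ has $\mathbb E\|x\|^2\le r_j$ and every $\langle w,x\rangle$ with $\|w\|=1$ has density at most $D$, where $D\ge1$. Then, with probability at least $1-\alpha$, the samples are in general position and have volume parameter*
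$$\tau=\log(4\sqrt D)+\frac{2\log(2k/\alpha)}{\min_jr_j}.$$

For centered Gaussian samples one may take $D=1$. For arbitrary points of norm at most $\sqrt{r_j}$, perturbed inside $\mathcal S_j$ by $\mathcal N(0,\sigma^2I)$ with $\sigma\le1$, one may take $D=1/\sigma$.

### 3.2 The Main Results

Let $L$ be an upper bound on $|\log\operatorname{vol}(E)|$ over all linearly independent sets of columns. For rational data, $L$ can be taken polynomial in the input length. It affects only the running time. Let $\nu\le1+\log_2n$ be the number of distinct values of $\lfloor\log_2(n_j/r_j)\rfloor$.

**Theorem 1** *There is an absolute constant $c$ with the following property. Let $t\ge1$ be an integer. Suppose that the subspaces are independent, the samples are in general position, and*
$$n_j\ge c^t\,r_j^{1+1/t}\qquad\text{for all }j.$$
*Let the $m$ outliers be arbitrary. A randomized algorithm, given $X$, $t$ and $L$, achieves the following with probability at least $1-1/n$.*

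*(a) If $m\le c^{-t}\min_jn_j$, at most $m$ samples are missegmented. If the samples are also free, none is missegmented.*

*(b) For every $m$, at most $c^t\nu m$ samples are missegmented.*

*The algorithm uses $\mathrm{poly}(n,d,L)$ arithmetic operations and eigendecompositions. On rational data it runs in time polynomial in the input length.*

For $k$ subspaces of equal size and fixed $t$, part (a) replaces the outlier fraction $O(1/(kr))$ of LRR by $\Omega(1/k)$. When $t$ and $\nu$ are bounded, part (b) segments 99% of the samples under a constant outlier fraction, independent of $k$ as well.

The factor $r_j^{1/t}$ can be traded for the volume parameter. Let $\nu'$ count the distinct pairs $(\lfloor\log_2(n_j/r_j)\rfloor,\lceil\log_2r_j\rceil)$.

**Theorem 2** *There is an absolute constant $c'$ with the following property. Suppose that the subspaces are independent, the samples are in general position with volume parameter $\tau$, and $n_j\ge4r_j$ for all $j$. Let the $m$ outliers be arbitrary. A randomized algorithm, given $X$ and $\tau$, achieves the following with probability at least $1-1/n$.*

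*(a) If $m\le\min_jn_j/(c'\tau)$, at most $m$ samples are missegmented. If the samples are also free, none is missegmented.*

*(b) For every $m$, at most $c'\tau\nu'm$ samples are missegmented.*

*The algorithm uses $\mathrm{poly}(n,\tau)$ singular value decompositions and semidefinite programs, each of polynomial size.*

Our proofs give $c=2^{32}$ and $c'=2^{51}$, so these are asymptotic results.

**Remark 1** In the exact case, the group of $A_j$ spans fewer than $2r_j$ dimensions. It equals $A_j$ if every set of at most $r_j$ outliers is linearly independent modulo $\mathcal S_j$ (Appendix C.2).

Some such restriction seems necessary for detection. Take Gaussian samples on a hyperplane of $\mathbb R^{r+1}$, and let the outliers have an additional normal component. Detecting them is the planted sparse vector problem. With $N$ points and outlier fraction $\gamma$, low-degree polynomials fail at it when $r\gamma\gg\sqrt N$, and it is conjectured to be hard there (Mao and Wein, 2021). Independent unions of such instances, with $N=\Theta(r^{3/2})$ and a small constant $\gamma$, fall under Theorem 1 with $t=2$.

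**Remark 2** The hypotheses of Theorem 1 concern only linear dependence, yet no algorithm that sees only ranks of column sets can match it. The argument is that of Svitkina and Fleischer (2011).

Take two independent $r$-dimensional subspaces with equally many generic samples. Add a fraction $\gamma$ of generic outliers from their sum, and shuffle. A set $E$ has rank $\min(|E|,2r)$ unless it has more than $r$ samples from one subspace and fewer than $r$ other columns. By Hoeffding's inequality, this has probability at most $2e^{-\gamma^2r/2}$ for a fixed $E$. Hence $e^{\Omega(\gamma^2r)}$ rank queries are needed.

### 3.3 Proof Outline

The proof of Theorem 1 has three steps.

**Candidate Subspaces:** It suffices to produce a list that contains, for each $j$, a subspace $F_j\supseteq\mathcal S_j$ of dimension less than $2r_j$. Wrong entries in the list do no harm. By general position, any set of $2r_j-1$ columns with a majority from $A_j$ spans such a subspace.

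**Balanced Bundles:** We attach to each column a bundle of $s$ columns, mostly from its own subspace. We give each bundle a *matrix* weight so that none has large leverage in any direction. Matrix weights can expose the differences between nearly parallel samples, which removes the dependence on conditioning. Lemma 1 then bounds the affinity between bundles from different subspaces.

**Growth:** Small leverage forces the affinity of a typical bundle to spread over many others. Sampling from these gives bundles larger by a factor proportional to $n_j/r_j$, while the contamination grows by a constant factor. After at most $t$ levels we reach size $r_j$.

Several tools are borrowed. Balancing is related to radial isotropic position (Forster, 2002; Hardt and Moitra, 2013), leverage-reducing reweighting (Cohen et al., 2015) and Brascamp–Lieb scaling (Garg et al., 2018). Normalized and powered row space projectors were used as affinities by Ji et al. (2015). Theorem 2 is in the spirit of the cut-matching game (Khandekar et al., 2009) and uses the regret argument of Zinkevich (2003).

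## 4 Conclusion

For noiseless samples in general position on independent subspaces, nearly linear sample sizes permit segmentation under a constant ratio of arbitrary outliers. We have not determined whether $O(r_j)$ samples suffice under general position alone. Noise, dependent subspaces and practical constants also remain to be treated.

## A Proof of Lemma 2

(a) Write $x_i$, with $i\in A_j$, as a combination of the columns in $E$. The contribution of the outliers lies in both spans, so it is zero. The contributions of the other subspaces vanish by independence. Thus $x_i$ is spanned by $E\cap A_j$. General position forces $|E\cap A_j|\ge r_j$, so these samples span $\mathcal S_j$.

(b) Condition on all columns except $x_i$. If $\operatorname{span}(X_E)$ does not contain $\mathcal S_j$, it meets $\mathcal S_j$ in a null set. A finite union over $i$ and $E$ proves freeness. Taking $E\subset A_j$ with $|E|<r_j$ gives general position. ∎

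## B Proof of Lemma 3

Work in the given coordinates, with $r=r_j$. Every proper subspace has probability zero, which gives general position. Hadamard's inequality gives $\mathbb E\operatorname{vol}(E)^{1/2}\le r^{r/4}$.

For a unit vector $w$, the density bound gives
$$\mathbb E|\langle w,x\rangle|^{-1/2}\le D\int_{-1/(2D)}^{1/(2D)}|z|^{-1/2}dz\le3\sqrt D.$$
Let $\Pi$ be a fixed projector of rank $q\ge1$. Let $g$ be standard Gaussian, and put $\omega=\mathbb E|g_1|^{-1/2}$. Convexity of $z^{-1/4}$ gives $\mathbb E\|\Pi g\|^{-1/2}\le\omega q^{-1/4}$. Therefore
$$\mathbb E\|\Pi x\|^{-1/2}=\omega^{-1}\mathbb E|\langle\Pi g,x\rangle|^{-1/2}\le3\sqrt D\,q^{-1/4}.$$

The volume is the product of the distances from each column to the span of its predecessors. Hence $\mathbb E\operatorname{vol}(E)^{-1/2}\le(3\sqrt D)^r(r!)^{-1/4}$. Since $r^r/r!\le e^r$, the product of the two expectations is at most $(4\sqrt D)^r$. Apply Markov's inequality with factor $2k/\alpha$ to each of the $2k$ averages. ∎

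## C Proof of Theorem 1

### C.1 The Algorithm

Put $a=2^{12}$. Consider every $p\in\{1/2,1/4,\dots\}$ with $p\ge1/n$ and
$$b=\big\lfloor1/(64a^{2t}p)\big\rfloor\ge2.$$
For each such $p$, run $\lceil2^{t+4}\log n\rceil$ independent trials.

A trial first puts each index in a set $J$ independently with probability $4p$. Let $F=\operatorname{span}(X_J)$ and $B=X_JX_J^T$. During the trial, columns outside $F$ are dropped and all operators act on $F$. The trial ends at once if $F=\{0\}$.

Put $u_\ell=a^\ell p$, so that $bu_\ell\le1$ for $\ell\le t$. Start with the affinity matrix $W=pI$. For $\ell=1,\dots,t$, as long as $s=b^{\ell-1}\le n$, put $\lambda=u_\ell/s$ and do the following.

1. **Bundles.** For each $i$, form a matrix $Y_i$ with $s$ columns, called slots. Each slot independently receives $x_y$ with probability $W_{iy}/u_{\ell-1}$. With the remaining probability it is empty, that is, zero.

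2. **Balancing.** Put $\kappa=(n/\lambda)\sum_ix_i^TB^{-1}x_i$, and start with weights $\Omega_i=I_s$. For rounds $h=0,\dots,H-1$, compute
$$\Sigma_h=2^{-h}\kappa B+\sum_iY_i\Omega_iY_i^T,\qquad Z_i=\Sigma_h^{-1/2}Y_i\Omega_i^{1/2},\qquad M_i=Z_iZ_i^T.$$
Then update all weights by
$$\Omega_i\leftarrow\Omega_i^{1/2}\,\psi(Z_i^TZ_i)\,\Omega_i^{1/2},\qquad\psi(z)=\min\{1,\lambda/(2z)\},\quad\psi(0)=1.$$
The number of rounds is $H=\lceil64\Gamma\rceil$, where $\Gamma=2L+n\log(2+\|\Sigma_0\|)$.

3. **Affinities.** Replace $W_{iy}$ by the average of $\operatorname{tr}(M_iM_y)$ over the rounds.

4. **Candidates.** From each nonzero row of $W$, draw $2n$ independent indices with probabilities proportional to its entries. Add the span of every prefix of this sequence to a list.

The list from all trials is passed to the procedure of Section C.2.

In each round, write $M_0=2^{-h}\kappa\Sigma_h^{-1/2}B\Sigma_h^{-1/2}$ for the *base term*, so that $M_0+\sum_{i\ge1}M_i=I$. Sums over $i$ below range over columns only.

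### C.2 From Candidates to a Segmentation

Process the candidates in order of increasing dimension. For each candidate, minimize
$$2\operatorname{rank}(G)-|G|\tag{3}$$
over sets $G$ of unassigned columns lying in it. If the chosen minimizer is nonempty, make it a group. The function (3) is submodular, so polynomially many rank computations suffice (Grötschel et al., 1981).

Call $j$ *located* if the list contains some $F_j\supseteq\mathcal S_j$ with $\dim F_j<2r_j$.

**Lemma 4** *Assume general position and $n_j\ge4r_j$ for all $j$. The number of missegmented samples is at most $2m+\sum_{j\text{ not located}}n_j$. If every $j$ is located and $m<\min_jn_j/2$, it is at most $m$. If moreover the samples are free, it is zero.*

**Proof** A minimizer $G$ contains every unassigned column in its span, since adding one would decrease (3). Each member of $G$ is spanned by the others, since otherwise deleting it would decrease (3).

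Say that $G$ *captures* $j$ if $|G\cap A_j|\ge r_j$. It then contains all samples of $A_j$ that were still unassigned. Samples in $G$ from subspaces that it does not capture are *strays*.

Suppose $G$ has $q$ strays and $o$ outliers, and let $G'$ be the rest of $G$. Independence and general position give $\operatorname{rank}(G)\ge\operatorname{rank}(G')+q$. Comparing (3) at $G$ and $G'$ gives $2q\le q+o$. The groups are disjoint, so there are at most $m$ strays in total.

If the samples are free, the first group that meets $A_j$ spans $\mathcal S_j$ and so contains all of $A_j$. There are then no strays.

Call $j$ *good* if it is located and fewer than $n_j/2$ of its samples become strays. A good $j$ is captured no later than the step for $F_j$. Otherwise more than $2r_j$ of its samples would remain after that step, and adding them to the minimizer would decrease (3).

The group capturing a good $j$ therefore has rank less than $2r_j$. No group captures two good indices $j,j'$, since its rank would be at least $r_j+r_{j'}\ge2\min(r_j,r_{j'})$.

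Match each good $j$ to its group. It loses only its strays. A located $j$ that is not good has at most twice as many samples as strays. All claims follow. ∎

To justify Remark 1, consider the exact case. The group of $j$ is $A_j\cup O$, where $O$ consists of outliers. Write its rank as $r_j+q$, with $q<r_j$. Comparison with $A_j$ in (3) gives $|O|\ge2q$. Under the condition of the remark, a nonempty $O$ has $q\ge1$. It then contains $q+1$ columns independent modulo $\mathcal S_j$, which is impossible.

### C.3 Balanced Bundles

Fix a level of a trial.

**Lemma 5** *In every round, $M_i\preceq\lambda I$ for all columns $i$. The new matrix $W$ is symmetric and nonnegative. Its row sums are at most $u_\ell$ and its entries are at most $u_\ell^2/s$.*

**Proof** The choice of $\kappa$ gives $\kappa B\succeq(n/\lambda)XX^T$. Hence $Y_iY_i^T\preceq sXX^T\preceq\lambda\Sigma_0$, which is the claim in round zero.

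Suppose it holds in round $h$. Then $\psi(Z_i^TZ_i)\succeq I/2$, so $\Sigma_{h+1}\succeq\Sigma_h/2$. The updated weight $\Omega_i^+$ satisfies
$$Y_i\Omega_i^+Y_i^T=\Sigma_h^{1/2}\min(M_i,\lambda/2)\,\Sigma_h^{1/2}\preceq\tfrac\lambda2\Sigma_h\preceq\lambda\Sigma_{h+1}.\tag{4}$$
This completes the induction.

Since $M_i$ has rank at most $s$, we get $\sum_y\operatorname{tr}(M_iM_y)\le\operatorname{tr}M_i\le\lambda s=u_\ell$. Likewise $\operatorname{tr}(M_iM_y)\le\lambda^2s$. ∎

Step 1 is therefore well defined at every level. Since $bu_{\ell-1}\le1$, its probabilities satisfy
$$W_{iy}/u_{\ell-1}\le1/s.\tag{5}$$
At the first level this holds because $s=1$.

A nonempty slot of $Y_i$ holding $x_y$ is *foreign* unless $i$ and $y$ belong to the same $A_j$. In particular, every nonempty slot of an outlier's bundle is foreign. We use the following notation.

- $f_i$ is the number of foreign slots of $Y_i$, and $\phi_j=\lambda\sum_{i\in A_j}f_i$.
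- $m_J$ is the number of outliers in $J$.
- $\Pi_j$ is the projector onto $\Sigma_h^{-1/2}(\mathcal S_j\cap F)$ in round $h$.
- $\rho_j$ is the average of $\operatorname{tr}(\Pi_jM_0)$ over the rounds.

We also use a standard fact. Let $\Omega\succ0$, let $E$ be a set of coordinates, and let $\hat\Omega$ be the Schur complement of $\Omega$ onto $E$. Then
$$\Omega-(\hat\Omega\oplus0)\succeq0\ \text{ has rank }|E^c|,\qquad\det\Omega=\det\hat\Omega\cdot\det\Omega_{E^cE^c}.\tag{6}$$

**Lemma 6** *There are numbers $\delta_j\ge0$ with $\sum_j\delta_j\le\lambda\sum_if_i+m_J$ such that the new $W$ satisfies*
$$W(A_j,A_j^c)\le\delta_j+\phi_j.$$
*If $\mathcal S_j\subseteq F$, it also satisfies $W(A_j,A_j)\ge r_j-2\delta_j-2\rho_j$.*

**Proof** We prove the statements in one round and then average.

Apply (6) to $\Omega_i$, with $E$ the slots that are not foreign. This splits $M_i=M_i'+M_i''$ into positive semidefinite parts. The part $M_i'$ has range in that of $\Pi_j$ if $i\in A_j$, and is zero if $i$ is an outlier. The part $M_i''$ has rank at most $f_i$, so $\operatorname{tr}M_i''\le\lambda f_i$ by Lemma 5.

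The base term $M_0$ is a sum of terms of rank at most one, indexed by $J$. Each has trace at most one. Put $Q_j=\sum_{i\in A_j}M_i'$. Let $N_j$ be $Q_j$ plus the terms of $M_0$ indexed by $J\cap A_j$. The remainder $N_0=I-\sum_jN_j\succeq0$ has trace at most $\lambda\sum_if_i+m_J$. Take $\delta_j$ from Lemma 1.

Let $R_j=\sum_{y\notin A_j}M_y$. We have $Q_j\preceq\Pi_j$ and $R_j\preceq I-N_j$. Thus
$$\sum_{i\in A_j}\operatorname{tr}(M_iR_j)\le\operatorname{tr}\big(\Pi_j(I-N_j)\big)+\sum_{i\in A_j}\operatorname{tr}M_i''\le\delta_j+\phi_j.$$

If $\mathcal S_j\subseteq F$, then $\operatorname{tr}Q_j\ge r_j-\delta_j-\operatorname{tr}(\Pi_jM_0)$. Applying $z^2\ge2z-1$ to the $r_j$ eigenvalues of $Q_j$ on the range of $\Pi_j$ gives
$$\sum_{i,y\in A_j}\operatorname{tr}(M_iM_y)\ge\operatorname{tr}Q_j^2\ge2\operatorname{tr}Q_j-r_j.\qquad∎$$

Let the *damage* $D_j$ be the sum of $\delta_j+\phi_j$ over all levels of the trial.

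**Lemma 7** $\ \mathbb E\sum_jD_j\le2(3a)^tpm$.

**Proof** Let $\varepsilon_\ell$ be the sum of $W_{iy}$ after level $\ell$ over ordered pairs not contained in a common $A_j$. Then $\varepsilon_0\le pm$.

The row of an outlier $i$ sums to at most $\operatorname{tr}M_i\le\lambda f_i$. By Lemma 6, both $\varepsilon_\ell$ and $\sum_j(\delta_j+\phi_j)$ are therefore at most
$$\sigma_\ell=2\lambda\sum_if_i+m_J.$$

Given the previous level, the expectation of $\lambda\sum_if_i$ is $\lambda s\,\varepsilon_{\ell-1}/u_{\ell-1}=a\varepsilon_{\ell-1}$. Hence $\mathbb E\sigma_\ell\le2a\,\mathbb E\varepsilon_{\ell-1}+4pm$. Induction gives $\mathbb E\sigma_\ell\le(3a)^\ell pm$. Sum over $\ell$. ∎

### C.4 Growth

It remains to show that the bundles, rather than the base term, carry most of each subspace.

Fix $j$ with $\mathcal S_j\subseteq F$. For the analysis only, *select* each $i\in A_j$ independently with probability $\lambda/2$. Let $v$ be the number of distinct samples of $A_j$ in the selected bundles. Put
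$$\xi_j=\mathbb E\big[(r_j-v)_+\mid\text{the bundles}\big].$$

**Lemma 8** $\ \rho_j\le\phi_j+2\xi_j+1/32$.

**Proof** Let $U$ be an orthonormal basis of $\mathcal S_j$, and define
$$\Phi_h=\log\det(U^T\Sigma_h^{-1}U).$$
Let $e_i=-\log\det\Omega_i$ after the last update. We bound $\Phi_H-\Phi_0$ from both sides.

*Lower bound.* By (4), $\Sigma_{h+1}=\Sigma_h^{1/2}(I-\Delta)\Sigma_h^{1/2}$, where
$$\Delta=\tfrac12M_0+\sum_i\Delta_i,\qquad\Delta_i=(M_i-\tfrac\lambda2I)_+,\qquad0\preceq\Delta\preceq\tfrac12I.$$
Let $\tilde U$ be an orthonormal basis of $\Sigma_h^{-1/2}\mathcal S_j$. Since $\tilde U^TA^{-1}\tilde U\succeq(\tilde U^TA\tilde U)^{-1}$ for $A\succ0$,
$$\Phi_{h+1}-\Phi_h=\log\det\big(\tilde U^T(I-\Delta)^{-1}\tilde U\big)\ge-\log\det(I-\tilde U^T\Delta\tilde U)\ge\operatorname{tr}(\Pi_j\Delta).$$

For $i\in A_j$, the matrix $(I-\Pi_j)\Delta_i(I-\Pi_j)$ has rank at most $f_i$ and norm at most $\lambda/2$. So $\operatorname{tr}(\Pi_j\Delta_i)\ge\operatorname{tr}\Delta_i-\lambda f_i/2$.

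In this round, $\log\det\Omega_i$ decreases by the sum of $\log(2z/\lambda)$ over eigenvalues $z>\lambda/2$ of $M_i$. This is at most $(2/\lambda)\operatorname{tr}\Delta_i$. Drop the nonnegative terms with $i\notin A_j$ and sum over the rounds to get
$$\Phi_H-\Phi_0\ge\frac H2(\rho_j-\phi_j)+\frac\lambda2\sum_{i\in A_j}e_i.\tag{7}$$

*Upper bound.* Fix a selection. From the selected bundles, choose $\min(v,r_j)$ slots holding distinct samples of $A_j$. Complete them with $(r_j-v)_+$ further samples of $A_j$. By general position, these columns form a basis $V$ of $\mathcal S_j$.

For selected $i$, let $\hat\Omega_i$ be the Schur complement of the final $\Omega_i$ onto its chosen slots. The weights only decrease, so $\Omega_i\preceq I$. Then (6) gives $\det\hat\Omega_i\ge\det\Omega_i$, where an empty determinant is one.

By (6) and $\kappa B\succeq XX^T$,
$$\Sigma_H\succeq V\Theta V^T,\qquad\Theta=\Big(\bigoplus_{i\text{ selected}}\hat\Omega_i\Big)\oplus2^{-H}I_{(r_j-v)_+}.$$
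Hence $V^T\Sigma_H^{-1}V\preceq\Theta^{-1}$. The volume of $V$ is at least $e^{-L}$, and $\Phi_0\ge-n\log(2+\|\Sigma_0\|)$. Taking determinants gives
$$\Phi_H-\Phi_0\le\sum_{i\text{ selected}}e_i+H(r_j-v)_+ +\Gamma.$$
Averaging over the selection,
$$\Phi_H-\Phi_0\le\frac\lambda2\sum_{i\in A_j}e_i+H\xi_j+\Gamma.\tag{8}$$

The sums of the $e_i$ in (7) and (8) cancel. The lemma follows from $2\Gamma/H\le1/32$. ∎

The conditioning of the data enters only through $\Gamma/H$, and so costs only time.

**Lemma 9** *Suppose that before a level we have $\mathcal S_j\subseteq F$ and $W(A_j,A_j)\ge r_j/2$, and that $s\le r_j$. Then $\xi_j\le r_j/32$ with conditional probability at least $1/2$.*

**Proof** Take probabilities over both the bundles and the selection. We use $1-e^{-z}\ge z/2$ on $[0,1]$ twice.

By (5), bundle $i\in A_j$ is selected and contains sample $y$ with probability
$$\frac\lambda2\Big(1-\big(1-W_{iy}/u_{\ell-1}\big)^s\Big)\ge\frac{aW_{iy}}4.$$
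These events are independent over $i$, and $\sum_iaW_{iy}/4\le u_\ell\le1$. So $y\in A_j$ is counted in $v$ with probability at least $\frac a8\sum_{i\in A_j}W_{iy}$. Thus $\mathbb Ev\ge ar_j/16=256r_j$.

Let $v_i$ be the count with bundle $i$ omitted. Then $0\le v-v_i\le s$ and $\sum_i(v-v_i)\le v$. The Efron–Stein inequality gives
$$\operatorname{Var}v\le\sum_i\mathbb E(v-v_i)^2\le r_j\,\mathbb Ev.$$
By Chebyshev's inequality, $\Pr(v<r_j)\le4r_j/\mathbb Ev\le1/64$. Hence $\mathbb E\xi_j\le r_j/64$, and Markov's inequality finishes the proof. ∎

### C.5 Obtaining the Candidates

Assign to $j$ the value $p=2^{-\lfloor\log_2(n_j/r_j)\rfloor}$, so that $r_j\le pn_j<2r_j$. With $c=2^{32}$, the sample size condition gives $n_j\ge256a^{2t}r_j^{1+1/t}$. Hence $b\ge\lfloor2r_j^{1/t}\rfloor$. So this $p$ is used, and some level $\ell^*\le t$ satisfies
$$b^{\ell^*-1}\le r_j<b^{\ell^*}.$$

Call $j$ *safe* if $\mathbb ED_j\le2^{-t-7}r_j$ in a trial with this $p$.

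**Lemma 10** *Such a trial locates a safe $j$ with probability at least $2^{-t-3}$.*

**Proof** The count $|J\cap A_j|$ is binomial with mean at least $4r_j$. By Chebyshev's inequality it is at least $r_j$ with probability at least $1/2$. In that case $\mathcal S_j\subseteq F$.

At each level up to $\ell^*$, consider the event that either the hypotheses of Lemma 9 fail or $\xi_j\le r_j/32$. Its conditional probability is at least $1/2$. Also, $\Pr(D_j>r_j/32)\le2^{-t-2}$. So, with probability at least $2^{-t-1}-2^{-t-2}=2^{-t-2}$, we have $\mathcal S_j\subseteq F$, all these events, and $D_j\le r_j/32$.

Assume this outcome. Initially $W(A_j,A_j)=pn_j\ge r_j$. By induction using Lemmas 6 and 8, after each level up to $\ell^*$,
$$W(A_j,A_j)\ge r_j-2(\delta_j+\phi_j)-4\xi_j-\tfrac1{16}\ge\tfrac34r_j,\qquad W(A_j,A_j^c)\le\tfrac1{32}r_j.$$
After level $\ell^*$, some $i\in A_j$ therefore has
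$$W(\{i\},A_j)-8W(\{i\},A_j^c)\ge\frac{r_j}{2n_j}>\frac p4.$$

A draw from row $i$ leaves $A_j$ with probability at most $1/8$. By Lemma 5, each index is drawn with probability at most
$$\frac{4a^{2t}p}{b^{\ell^*-1}}\le\frac1{16b^{\ell^*}}<\frac1{16r_j}.$$

Among the first $2r_j-1$ draws, the expected number that leave $A_j$ or repeat an earlier draw is thus less than $r_j/2$. These draws do not influence the rest of the trial. With probability at least $1/2$ they contain $r_j$ distinct samples of $A_j$, and their span locates $j$. ∎

By repetition and a union bound, all safe indices are located except with probability $k/n^2\le1/(4n)$.

By Lemma 7, the unsafe indices assigned to one value of $p$ satisfy $\sum r_j\le2^{t+8}(3a)^tpm$. Since $n_j<2r_j/p$, they satisfy
$$\sum n_j\le2^9(6a)^tm\le2^{24t}m.$$
Under the hypothesis of (a), no index is unsafe. For (b), sum over the $\nu$ values of $p$. Lemma 4 gives both conclusions.

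Finally, consider the running time. The sample size condition implies $2^t\le n$. Cramer's rule gives $x_i^TB^{-1}x_i\le ne^{4L}$, and $\lambda\ge n^{-2}$. Thus $H=O(n(L+\log n))$, and the number of operations is polynomial.

For rational data, spans and ranks are computed exactly. During balancing, $2^{-H}I\preceq\Omega_i\preceq I$ and $2^{-H}\kappa B\preceq\Sigma_h\preceq\Sigma_0$. The function $\psi$ is $(2/\lambda)$-Lipschitz. So each round amplifies a small numerical error by at most $2^{\mathrm{poly}}$. Polynomially many bits therefore reproduce all the sampling probabilities used above with exponentially small error. ∎

## D Proof of Theorem 2

We produce the candidates differently and again apply Lemma 4.

Put $T=2^{20}\tau$. For all powers of two $p\in[1/n,1]$ and $R\in[1,2n]$, run $\lceil2^{13}\log n\rceil$ trials. A trial samples $J$ at rate $p$ and draws $N$ uniformly from $\{1,\dots,32R\}$. Let
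$$\mathcal K=\{K\in\mathbb R^{J\times J}:\ 0\preceq K\preceq NI,\ K_{ii}=1\text{ for all }i\}.$$

For $w\in\mathbb R^J$, let $P(w)$ be the projector onto the row space of $X_J\operatorname{diag}(e^{w_i/2})$. Start from $K=I$, put $\eta=1/(nT^2)$, and repeat the following $\lceil n^3T^4\rceil$ times.

1. For each $i$, add the span of the columns in $E_i=\{y:K_{iy}\ge1-2^{-8}\}$ to the list.
2. Draw $g\sim\mathcal N(0,K)$ and compute $P=P(Tg)$.
3. Replace $K$ by the Frobenius projection of $K+\eta\,P\circ P$ onto $\mathcal K$.

In each round put $\delta_j=\operatorname{rank}(A_j\cap J)-\sum_{i\in A_j\cap J}P_{ii}$. Expectations below include a uniformly random round. By (2), $\sum_j\mathbb E\delta_j\le pm$.

Assign to $j$ the pair $(p,R)$ with $4r_j\le pn_j<8r_j$ and $r_j\le R<2r_j$. Call $j$ safe if $\mathbb E\delta_j\le2^{-27}r_j/T$ for this pair. The unsafe indices assigned to one pair contain at most $2^{50}\tau m$ samples.

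As in Section C.5, it suffices to show that a trial locates a safe $j$ with probability at least $2^{-12}$. Write $r=r_j$ and $A=A_j\cap J$. Below, $E$ ranges over the $r$-subsets of $A$.

**S1: A good subsample.** Let $\mathcal E$ be the event that
$$2r\le|A|\le16r,\qquad\log\frac{\sum_E\operatorname{vol}(E)^2}{\min_E\operatorname{vol}(E)^2}\le60\tau r,\qquad|A|\le N\le|A|+\frac r8.$$

By Chebyshev's inequality, the first condition fails with probability at most $4/9+1/8$.

The expectation of $\sum_E\operatorname{vol}(E)^{\pm1/2}$ is the corresponding average in Definition 3 times $p^r\binom{n_j}r\le(8e)^r$. So with probability at least $9/10$, the product of these two sums is at most $400(8e)^{2r}e^{\tau r}$. Its fourth power bounds the ratio in the second condition, which then holds.

Given the first two conditions, the third has probability at least $1/512$. Thus $\Pr(\mathcal E)\ge2^{-11}$. From now on we condition on $\mathcal E$, and have $\bar\delta:=\mathbb E\delta_j\le2^{-16}r/T$.

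**S2: An upper bound.** Obtain $K'$ from $K$ by setting its $A\times A$ block to ones and the entries between $A$ and $J\setminus A$ to zero. Since $|A|\le N$, we have $K'\in\mathcal K$. It is the nearest matrix to $K$ with these prescribed entries.

Projection onto $\mathcal K$ is nonexpansive, and $\|P\circ P\|_F^2\le n$. So one round increases $\|K-K'\|_F^2$ by at most
$$-2\eta\langle P\circ P,K'-K\rangle+\eta^2n.$$
Initially $\|K-K'\|_F^2\le n^2$. Hence the average of $\langle P\circ P,K'-K\rangle$ over the rounds is at most $T^{-2}$.

Expanding this inner product and using (2),
$$\begin{aligned}\langle P\circ P,K'-K\rangle&=\sum_{i\in A,\,y\in J}P_{iy}^2(1-K_{iy})-\sum_{i\in A,\,y\notin A}P_{iy}^2(1+K_{iy})\\&\ge\sum_{i\in A,\,y\in J}P_{iy}^2(1-K_{iy})-2\delta_j.\end{aligned}$$

Differentiation gives $\partial P_{ii}/\partial w_y=\mathbf 1_{i=y}P_{ii}-P_{iy}^2$, and $P_{ii}=\sum_yP_{iy}^2$. So Gaussian integration by parts yields
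$$\mathbb E[g_iP_{ii}]=T\,\mathbb E\sum_yP_{iy}^2(1-K_{iy}).$$
Therefore
$$\mathbb E\sum_{i\in A}g_iP_{ii}\le\frac1T+2T\bar\delta.\tag{9}$$

**S3: A lower bound.** Let $P^A$ be the projector computed from the weighted columns of $A$ alone. Adding columns cannot increase leverage, so $0\le P^A_{ii}-P_{ii}\le1$. These differences sum to $\delta_j$. By Cauchy–Schwarz,
$$\mathbb E\sum_{i\in A}g_i(P^A_{ii}-P_{ii})\le4\sqrt{r\bar\delta}\le2T\bar\delta+\frac{2r}T.\tag{10}$$

The function
$$f(z)=\log\sum_E\operatorname{vol}(E)^2\exp\Big(z\sum_{i\in E}g_i\Big)$$
is convex. By Cauchy–Binet, $f'(T)=\sum_{i\in A}g_iP^A_{ii}$. Using S1,
$$\sum_{i\in A}g_iP^A_{ii}\ge\frac{f(T)-f(0)}T\ge\max_E\sum_{i\in E}g_i-\frac{60\tau r}T.\tag{11}$$

Let $\zeta(K)$ be the average of $\sqrt{1-K_{iy}}$ over distinct $i,y\in A$. Choose $r$ disjoint pairs in $A$ at random, and take from each the index with larger $g$. Given $K$, the mean of $\max(g_i,g_y)$ is $\sqrt{(1-K_{iy})/\pi}$. So the maximum in (11) has expectation at least $r\,\mathbb E\zeta/2$.

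Combining (9), (10) and (11),
$$\mathbb E\zeta\le\frac{126\tau}T+\frac{8T\bar\delta}r\le2^{-12}.$$

**S4: Rounding.** With conditional probability at least $1/2$, some round has $\zeta(K)\le2^{-11}$. By Markov's inequality, there is then an $i\in A$ for which $E_i$ misses at most $r/8$ members of $A$.

Since $K^2\preceq NK$, we have $\sum_yK_{iy}^2\le N$. Hence
$$|E_i|\le N(1-2^{-8})^{-2}\le|A|+\frac r8+\frac r5.$$
So $E_i$ contains at least $r$ samples of $A_j$ and fewer than $r$ other columns. Its span locates $j$. This proves the theorem with $c'=2^{51}$. ∎

## E List of Notations

| Symbol | Meaning |
|---|---|
| $\mathcal S_j,\ r_j$ | The $j$-th subspace and its dimension |
| $A_j,\ n_j$ | Indices and number of its samples |
| $m,\ m_J$ | Number of outliers, in all and in the subsample $J$ |
| $t,\ s,\ b$ | Number of levels, bundle size and growth factor |
| $Y_i,\ \Omega_i,\ M_i$ | A bundle, its weight and its whitened contribution |
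| $\lambda,\ W$ | The leverage bound and the affinity matrix |
| $\delta_j,\ \phi_j,\ D_j$ | Deficit (Lemma 1), weight of foreign slots and total damage |
| $\rho_j,\ \xi_j$ | Share of the base term and expected shortfall of distinct samples |
| $L,\ \tau$ | Bound on log-volumes and the volume parameter |
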